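# The optimal harvesting period of a slowly growing photobioreactor with photoacclimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long term productivity of an outdoor microalgal culture is usually optimized over a single day, with equal initial and final states. We show that this reduction can fail when the pigment content of the cells acclimates to light, and we determine what replaces it. We consider a class of biomass–pigment models with square-wave daylight and a nondegenerate steady optimum. We assume that growth is slow compared with the day and with acclimation, and that the maximal dilution rate is large. Away from explicit thresholds, a globally optimal strategy over an infinite horizon is to harvest at one dusk every $N$ days and to keep the reactor closed otherwise. Up to translation it is the only optimal periodic strategy. The integer $N$ is an explicit function of two dimensionless numbers, and every value occurs. The proof rests on the exact solution of a nonconvex lattice problem. When acclimation is as slow as growth, we show by example that daily operation can lose a factor arbitrarily close to four.

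## 1 Introduction

An outdoor microalgal culture grows by day, respires at all times, and shades itself as it becomes dense. Grognard, Akhmetzhanov, Masci and Bernard [1] asked how it should be diluted to maximize its long term yield. They argued that, without discounting, the best operation repeats every day, and they studied the resulting one-day problem for a scalar model. This was extended to general concave growth laws in [2], and related periodic problems are treated in [3, 4].

For a scalar model, a longer period brings nothing. If $x$ has a period of $m$ days, sorting $x(t),\dots,x(t+m-1)$ gives $m$ daily solutions whose mean productivity is that of $x$. However, the model of [1] is scalar because chlorophyll is taken to be a fixed fraction of the biomass. Real cells become more pigmented in a dense culture, with a delay [5, 6]. An operator might then dilute strongly, let the cells lighten, and exploit their transparency while the culture thickens again.

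Our aim is to find when this pays and what the best calendar then is. We solve the infinite horizon problem, over all measurable controls and all initial states, for square-wave light, slow growth and large maximal dilution. Outside a sequence of thresholds, the optimal period is the positive integer $N$ that minimizes

$$\frac{N^2}{12}-\frac{1+\Gamma}{2\kappa}\,N\coth\frac{\kappa N}{2}.$$

Here $\kappa$ is the daily acclimation rate, and $\Gamma$ measures the failure of the Kelley condition, which holds in [1]. Unequal harvests and irregular spacings give no improvement.

The optimization problems in [2, 7] have a fixed pigment content, and [8] optimizes the cell's own allocation rather than the dilution. We know of no earlier determination of the optimal period for a reactor with photoacclimation. Frequency tests [9] can detect that cycling improves on a steady state, but they do not give the global optimum.

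The proof borrows three ideas: reflection arguments for one-dimensional patterns [10, 11], linear programming bounds for energies [12], and dissipation inequalities along a periodic orbit [13]. In contrast with crystallization problems for identical particles, such as [12, 14], our particles (the harvests) have free masses and must lie on a lattice that is generally incommensurate with their preferred spacing.

Section 2 describes the model. Section 3 states and proves the main theorem. Section 4 shows that all periods occur and examines the loss when acclimation is slow.

## 2 A photobioreactor model with photoacclimation

Time is measured in days. Day $k$ is $[k,k+1]$, with dawn at $k$ and dusk at $k+\ell$, where $0<\ell<1$. Let $L(t)$ equal $1$ from dawn to dusk and $0$ at night. The biomass $x$ and the carbon-to-chlorophyll ratio $c$ obey

$$\dot x=\varepsilon\big(L(t)P(x,c)-rx\big)-Dx,\qquad \dot c=L(t)f(x,c),\qquad 0\le D(t)\le D_{\max}. \tag{1}$$

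Here $P$ is gross production, $r>0$ accounts for respiration, and $\varepsilon>0$ sets the speed of growth. The acclimation law is $f(x,c)=\alpha(x,c)(c_e(x)-c)$. The daily net production of an acclimated culture is $\varepsilon\Phi(x)$, where

$$\Phi(x)=\ell P(x,c_e(x))-rx .$$

We assume the following.

**(H1)** The functions $P,\alpha,c_e$ are smooth on $[0,x_{\max}]\times[c_-,c_+]$, with $\alpha>0$, $c_-<c_e<c_+$, $P(0,c)=0$ and $P(x_{\max},c)\le rx_{\max}$.

**(H2)** $\Phi$ has a unique global maximizer $x^*\in(0,x_{\max})$, with $\Phi''(x^*)<0$ and $c_e'(x^*)\ne0$.

The rectangle in (H1) is invariant, and all solutions are taken in it. Put $c^*=c_e(x^*)$ and $\Phi^*=\Phi(x^*)>0$. Evaluating at $(x^*,c^*)$, define

$$\kappa=\ell\alpha,\qquad p=\frac{P_c}{\alpha},\qquad \Gamma=\frac{\ell\,(P_{xx}+pf_{xx})}{|\Phi''|}. \tag{2}$$

The number $p$ is the steady shadow price of $c$. Thus $\Gamma>0$ means that production, with acclimation counted at this price, is strictly convex in $x$ at the steady optimum.

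Our main example is

$$j=\frac1{1+x/c},\qquad P=jx,\qquad f=\beta\,j\,(c_0+c_1j-c),\qquad \beta,c_0,c_1>0. \tag{3}$$

This is the rational growth law of [1], with shading caused by the chlorophyll $x/c$, and $j$ represents the relative mean irradiance. The acclimation law is a simplified form of Bernard's [5]: $c$ follows an affine function of the mean irradiance, at a rate proportional to growth.

## 3 Productivity optimization

Let $J_\infty$ be the supremum of $\limsup_{T\to\infty}T^{-1}\int_0^TDx\,dt$ over all solutions of (1). For an integer $m\ge1$, let $J_m$ be the supremum over $m$-periodic solutions. It is attained, because the rectangle is compact and (1) is affine in the bounded control. Periodic solutions of (1) are always understood to have an integer period.

Define

$$E(u)=\frac{u^2}{12}-\frac{1+\Gamma}{\kappa^2}\Big(\frac{\kappa u}2\coth\frac{\kappa u}2-1\Big)
=\frac{u^2}{12}-\frac{2(1+\Gamma)}{\kappa^2}\sum_{i\ge1}\frac{u^2}{u^2+a_i^2}, \tag{4}$$

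where $a_i=2\pi i/\kappa$. For $\Gamma>-1$, this is a strictly convex function of $u^2$ with initial slope $-\Gamma/12$. Hence $E$ increases if $\Gamma\le0$, and it first decreases and then increases if $\Gamma>0$.

The equality $E(N)=E(N+1)$ holds when $\Gamma$ equals

$$\Gamma_N=\frac{\kappa(2N+1)}{6\big[(N+1)\coth\frac{\kappa(N+1)}2-N\coth\frac{\kappa N}2\big]}-1. \tag{5}$$

These thresholds are positive and increase strictly to infinity. With $\Gamma_0=-\infty$, the condition $\Gamma_{N-1}<\Gamma<\Gamma_N$ says that $N$ is the unique minimizer of $E$ on the positive integers.

**Theorem 1.** *Assume (H1), (H2) and $\Gamma_{N-1}<\Gamma<\Gamma_N$. If $\varepsilon+1/D_{\max}$ is small enough, the following statements hold.*

1. *There is an $N$-periodic solution with productivity $J_N$ whose control vanishes except on one interval per period, where it equals $D_{\max}$. This interval contains a dusk and has length $O(\varepsilon/D_{\max})$.*
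2. *There is a constant $C_\varepsilon$ such that every solution satisfies $\int_0^TDx\,dt\le TJ_N+C_\varepsilon$ for all $T\ge0$. In particular, $J_\infty=J_N$.*
3. *The solution in statement 1 and its translates by whole days are the only periodic solutions with productivity $J_\infty$.*
4. *As $\varepsilon+1/D_{\max}\to0$,*
$$J_\infty-J_1=\tfrac12\varepsilon^3(\Phi^*)^2|\Phi''(x^*)|\,\big(E(1)-E(N)+o(1)\big).$$

We first solve the problem that arises in the limit, and then return to (1).

### 3.1 Optimization of the limit energy

Brackets $\langle\cdot\rangle$ denote means over a period. For a bounded periodic function $y$, let $b$ be the periodic solution of $\dot b=\kappa(y-b)$, and put

$$\mathcal E(y)=\langle(1+\Gamma)b^2-\Gamma y^2\rangle .$$

A *ramp function* is a piecewise affine function with slope $1$ whose jumps are all downward. Suppose that it has period $u$ and jumps of size $d_j$ at times $t_j$, and write $\hat d(\omega)=u^{-1}\sum_jd_je^{-i\omega t_j}$. Parseval's identity gives

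$$\mathcal E(y)=\langle y\rangle^2+\sum_{\omega\in\frac{2\pi}u\mathbb Z\setminus\{0\}}K(\omega)|\hat d(\omega)|^2,\qquad K(\omega)=\frac1{\omega^2}-\frac{1+\Gamma}{\kappa^2+\omega^2}. \tag{6}$$

For $0\le t\le u$ and $s=t-u/2$, the corresponding kernel is

$$K_u(t)=\sum_{\omega\ne0}K(\omega)e^{i\omega t}=\frac{s^2}2-\frac{u^2}{24}-(1+\Gamma)\Big(\frac{u\cosh\kappa s}{2\kappa\sinh(\kappa u/2)}-\frac1{\kappa^2}\Big).$$

The *$u$-sawtooth* has mean zero and one jump per period $u$. Its energy is $K_u(0)=E(u)$.

A *calendar* is a ramp function with integer period that jumps only at integers. Let $y_k$ be its mean on $[k,k+1]$, and let $d_k=y_k+1-y_{k+1}\ge0$ be its jump at $k+1$. We measure its departure from an $N$-sawtooth by

$$\gamma_k=d_k(d_{k+1}+\dots+d_{k+N-1})+(y_k+\dots+y_{k+N-1})^2 .$$

**Theorem 2.** *If $\Gamma_{N-1}<\Gamma<\Gamma_N$, there is $C>0$ such that every calendar satisfies $\mathcal E(y)\ge E(N)+\langle\gamma_k\rangle/C$.*

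Since $\mathcal E(y)-E(N)$ is affine in $\Gamma$, it suffices for $N\ge2$ to prove that it is nonnegative at the two thresholds, and to obtain the remainder at one intermediate value of $\Gamma$.

#### 3.1.1 Short periods and free ends

**Lemma 3.** *Let $\Gamma>-1$ and $E(u)\le E(u/2)$. Every $u$-periodic ramp function has $\mathcal E(y)\ge E(u)$.*

*Proof.* The kernel $K_u$ is concave in $s^2$, so its minimum is at $t=0$ or $t=u/2$. Since $K_u(0)+K_u(u/2)=2E(u/2)$, the minimum is $K_u(0)=E(u)$. Now use (6) and $\sum_jd_j=u$. ∎

For $\Gamma>-1$ and $y$ defined on a bounded interval $I$, put

$$\mathcal F(y)=\min\Big\{\int_I\big[(1+\Gamma)b^2-\Gamma y^2\big]\,dt:\ \dot b=\kappa(y-b)\Big\},$$

with no boundary condition on $b$. Cutting $I$ into pieces can only decrease the total of $\mathcal F$.

Let $\varphi-\ddot\varphi/\kappa^2=y$, with $\varphi=0$ at both ends of $I$. Then $b=\varphi-\dot\varphi/\kappa$ solves the equation for $b$ and is orthogonal to $e^{-\kappa t}$, so it is the minimizer. Moreover $\int b^2=\int(\varphi^2+\dot\varphi^2/\kappa^2)=\int\varphi y$. Extending $y$ and $\varphi$ by odd reflection at both ends therefore gives

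$$\mathcal F(y)=|I|\,\mathcal E(y^{\rm odd}). \tag{7}$$

For the constant function $1$ on $[0,m]$, the same formula for $\int b^2$ gives

$$\mathcal F(1)=m-\frac{2(1+\Gamma)}\kappa\tanh\frac{\kappa m}2=\frac4m\big(E(2m)-E(m)\big). \tag{8}$$

A calendar is the sum of the $1$-sawtooth and the step function with values $y_k$. These have disjoint Fourier spectra. Cutting the step function at the integers, we obtain

$$\mathcal E(y)\ge E(1)+4\big(E(2)-E(1)\big)\langle y_k^2\rangle. \tag{9}$$

For $\Gamma\le-1$, the inequality $\langle b^2\rangle\le\langle y^2\rangle$, applied to the step function, gives $\mathcal E(y)\ge E(1)+\langle y_k^2\rangle$. This proves Theorem 2 for $N=1$. Inequality (9) also settles the threshold $\Gamma_1$.

#### 3.1.2 The other thresholds

Fix $N\ge2$ and $\Gamma=\Gamma_N$. Put

$$M=N+1,\qquad E_*=E(N)=E(M)<0,\qquad e(u)=E(u)-E_*,\qquad F(u)=u\,e(u).$$

The function $F$ is negative exactly on $(N,M)$ and increases beyond $M$.

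Let $u_*\in(N,M)$ minimize $E$. The difference $E(u)-E(u/2)$ is negative on $(0,u_*]$ and increases on $[u_*,2u_*]$, where it has a unique zero $U$. Lemma 3 thus applies to all periods $u\le U$.

**Lemma 4.** *We have $U>M$. If $u,v\ge0$ and $u+v$ is an even integer greater than $M$, then $F(\min(u,U))+F(\min(v,U))\ge0$.*

*Proof.* Taking the second divided difference of (4) in the variable $u^2$ gives

$$e(u)=\sum_{i\ge1}\frac{\nu_i\,\Pi(u)}{u^2+a_i^2},\qquad \Pi(u)=(u^2-N^2)(u^2-M^2)=(u^2-NM)^2-u^2,$$

with $\nu_i>0$. We compare these sums term by term. Fix $u=N+t$ with $0<t<1$, and note that $-\Pi(u)\le\min\{u^2,(N+\frac12)^2\}$.

If $v\ge M+\frac13$, then $v^2-NM\ge\sqrt2\,v$, so $\Pi(v)\ge v^2$. If $v\le N-\frac13$, then

$$\Pi(v)\ge\tfrac49\big(2N-\tfrac13\big)\big(2N+\tfrac23\big)\ge\big(N+\tfrac12\big)^2 .$$

In both cases $e(v)\ge-e(u)$. As $N\ge2$, either $U\ge M+\frac13$ or $U/2\le N-\frac13$. Hence $e(U)=e(U/2)\ge-e(u)>0$. This proves $U>M$ and $F(U)\ge-F(u)$.

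For the second assertion we may assume that $u=N+t$ as above and that $v\le U$. Then $v\ge2-t$ and $v\equiv N-t\pmod 2$, which leaves three cases. Write $Q(s)=s\Pi(s)$. When $v<N$, it suffices to show that $Q(v)\ge-Q(u)$.

* If $v=N-t$, then $Q(v)+Q(u)=2N(7N^2-3M^2)t^2+10Nt^4\ge0$.
* If $1\le v\le N-2$, then $v(N-v)\ge N-1$, $N+v\ge M$ and $M^2-v^2\ge3(N+2)$. Thus $Q(v)\ge3(N-1)(N+2)M\ge M^3\ge-Q(u)$.
* If $v\ge M+1-t$, then $(v-N)(v-M)\ge t(1-t)$ and $uv\ge NM$. Hence
$$\frac{\Pi(v)}v=(v-N)(v-M)\Big(v+N+M+\frac{NM}v\Big)\ge-\frac{\Pi(u)}u .$$
Multiplying by $v^2/(v^2+a_i^2)\ge u^2/(u^2+a_i^2)$ concludes. ∎

A *hump* is a nonnegative ramp function on $[0,l]$ that starts from $0$. In particular $0\le y(t)\le t$.

**Lemma 5.** *Every hump satisfies $\mathcal F(y)-E_*l\ge\frac12F(\min(2l,U))$.*

*Proof.* For $2l\le U$, this follows from (7) and Lemma 3. We treat a longer hump by shortening it. This requires

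$$-E_*\ge\Gamma^2/(4\kappa^2). \tag{10}$$

To prove (10), put $s=\kappa u/2$ and $S=\sqrt{1+2s^2/3}-1$. The elementary inequality $\sinh^{-2}s\ge s^{-2}-\frac13$ gives $s\coth s-1\ge S$. Therefore $\kappa^2E(u)\le S^2/2-\Gamma S$, which is at most $-\Gamma^2/4$ for $\Gamma/3\le S\le4\Gamma/3$. On this range, $u$ varies by a factor of at least $2$. If (10) failed, all these $u$ would lie in $(N,M)$, which is impossible.

Now let $2l>U$, and let $b$ be the minimizer in $\mathcal F(y)$. Then

$$-\kappa b(0)=\dot\varphi(0)=\kappa^2\int_0^l\frac{\sinh\kappa(l-s)}{\sinh\kappa l}\,y(s)\,ds\in(0,1).$$

Let $\rho$ solve $\dot\rho=\kappa(t-\rho)$ with $\rho(0)=b(0)$. Its derivative stays in $[\dot\varphi(0),1]$. Since $y\ge0>b(0)$, we have $b(t)\ge b(0)$. We can therefore define $\tau(t)\ge0$ by $\rho(\tau(t))=b(t)$, and

$$0<\tau-b\le1/\kappa,\qquad \dot\tau=\frac{y-b}{\tau-b}.$$

The function $\tau-y$ starts from zero and jumps only upward. Between jumps it solves $\frac{d}{dt}(\tau-y)=-(\tau-y)/(\tau-b)$. Thus $y\le\tau$ and $\dot\tau\le1$. Using $y^2\le\tau y$ and $y-\dot\tau\tau=(1-\dot\tau)b$, we get

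$$\big[(1+\Gamma)b^2-\Gamma y^2-E_*\big]-\dot\tau\big[(1+\Gamma)b^2-\Gamma\tau^2-E_*\big]\ge(1-\dot\tau)\big[b^2-\Gamma b(\tau-b)-E_*\big].$$

The right side is nonnegative by (10).

Replace $y|_{[0,t]}$ by the function $s\mapsto s$ on $[0,\tau(t)]$, followed by a jump down to $y(t)$. The result is a hump of length $l-t+\tau(t)$. By the last inequality, integrated over $[0,t]$, the replacement does not increase $\mathcal F-E_*\cdot\text{length}$.

The new length is continuous in $t$. If it reaches $U/2$, the first case applies. Otherwise, at $t=l$ we obtain a hump without jumps, of length $h>U/2$. By (7), its value is $F(2h)/2\ge F(U)/2$. ∎

**Proposition 6.** *At $\Gamma=\Gamma_N$, every calendar satisfies $\mathcal E(y)\ge E_*$.*

*Proof.* By (6), we may assume $\langle y\rangle=0$. Cut at each time $t$ where $y(t-)>0\ge y(t+)$. These times are integers. It suffices to show $\mathcal F(y)\ge E_*m$ on each resulting block, where $m$ is its length.

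On a block, $y$ is first nonpositive and then positive, so its odd extension is a ramp function. If $2m\le M$, then (7) and Lemma 3 give $\mathcal F(y)\ge mE(2m)\ge mE_*$.

If $2m>M$, cut again where $y$ becomes positive. The second piece is a hump. The first, if it is not empty, becomes a hump after odd reflection. Their doubled lengths add up to $2m$, so Lemmas 5 and 4 conclude. ∎

#### 3.1.3 The strict inequality

*Proof of Theorem 2 for $N\ge2$.* It remains to treat one $\Gamma\in(\Gamma_{N-1},\Gamma_N)$. Choose the value for which $E'(N)=0$. With $s=(N-|t|)_+$, put

$$\chi_1=\frac{s^3}6,\qquad \chi_2=\frac{\sinh\kappa s-\kappa s}{\kappa^3},\qquad S=\frac{4\sinh^2(\kappa N/2)}{\kappa^2},\qquad \chi(t)=\frac{\chi_1}{N^2}-\frac{(1+\Gamma)\chi_2}S .$$

Direct calculation gives $\chi(0)=E'(N)=0$. The ratio $\chi_2/\chi_1$ exceeds $1$ and increases strictly with $s>0$. Hence $\chi>0$ for $0<|t|<N$, and $\vartheta:=N^{-2}-(1+\Gamma)/S$ lies in $(0,N^{-2})$.

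The Fourier transform of $t\mapsto(N-|t|)_+$ is $\Theta(\omega)=4\sin^2(N\omega/2)/\omega^2$. Differentiating twice gives $\hat\chi_1=(N^2-\Theta)/\omega^2$ and $\hat\chi_2=(S-\Theta)/(\omega^2+\kappa^2)$. Consequently

$$K-\hat\chi=\Theta\Big(\frac1{N^2\omega^2}-\frac{1+\Gamma}{S(\omega^2+\kappa^2)}\Big)\ge\frac{\vartheta\,\Theta}{\omega^2}.$$

By (6) and Poisson summation,

$$\mathcal E(y)\ge-\hat\chi(0)+2\sum_{j=1}^{N-1}\chi(j)\langle d_kd_{k+j}\rangle+\vartheta\Big\langle\Big(\int_t^{t+N}y\Big)^2\Big\rangle .$$

For the $N$-sawtooth, equality holds and the last two terms vanish, so $-\hat\chi(0)=E(N)$. The integral is affine in $t$ between integers, so its mean square is at least $\frac13\langle(y_k+\dots+y_{k+N-1})^2\rangle$. ∎

We will use the remainder through the following fact.

**(R)** *If, along a sequence of calendars, $\gamma_k\to0$ on a fixed window of at least $2N$ days, then a subsequence converges on that window to a translate of the $N$-sawtooth.*

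Indeed, the sums $y_k+\dots+y_{k+N-1}$ tend to zero. Their differences give $d_k+\dots+d_{k+N-1}\to N$, so the $d_k$ and then the $y_k$ are bounded. In any limit, exactly one of every $N$ consecutive jumps is nonzero, and the mean is zero.

### 3.2 Optimization in the day/night environment

Replacing $(\varepsilon,P,r)$ by $(\varepsilon\Phi^*,P/\Phi^*,r/\Phi^*)$, we assume $\Phi^*=1$. This changes neither $\kappa$ nor $\Gamma$. Put $A=|\Phi''(x^*)|/2$ and $\alpha^*=\kappa/\ell$. Constants $C$ are independent of $\varepsilon$, of $D_{\max}\ge1$, of the solution and of the horizon. The symbol $o(1)$ refers to $\varepsilon+1/D_{\max}\to0$.

#### 3.2.1 Rescaling and a priori constraints

Let $G=LP-rx$, and let $G_0(t)$ be its value at $(x^*,c^*)$, so that $\langle G_0\rangle=1$. Set

$$y=\frac{x-x^*}\varepsilon,\qquad b=\frac{c-c^*}{\varepsilon c_e'(x^*)},\qquad z=\frac{c-c_e(x)}\varepsilon,\qquad v=\frac{Dx}\varepsilon,\qquad \xi=(y,b).$$

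Then $|\xi|$ is comparable to $|y|+|z|$, and

$$\dot y=G-v,\qquad \dot b=f_\varepsilon(t,\xi)=L\alpha^*(y-b)+O(\varepsilon|\xi|^2),\qquad \dot z=-L\alpha z-c_e'(x)\dot y. \tag{11}$$

The function $G$ is bounded, and $G-G_0=O(\varepsilon|\xi|)$.

Let $H=P-rx/\ell+(p+p_1(c-c^*))f$. Since $f_x(x^*,c^*)\ne0$, we can choose the constant $p_1$ so that $H_{xc}(x^*,c^*)=0$. We have $\ell H(x,c_e(x))=\Phi(x)$ and $H_c(x^*,c^*)=0$. So $(x^*,c^*)$ is a critical point of $H$, at which

$$\ell H_{xx}=2A\Gamma,\qquad \ell\,(c_e')^2H_{cc}=-2A(1+\Gamma).$$

Let $\Lambda$ be the periodic function with $\dot\Lambda=r(\ell-L)/\ell$ that vanishes at dusk. It is comparable to the distance to the nearest dusk. Differentiation gives the identity

$$G=LH+\varepsilon\Lambda(G-v)-\frac d{dt}\Big(\Lambda x+pc+\frac{p_1}2(c-c^*)^2\Big). \tag{12}$$

Since $\int Dx=\varepsilon\int G-[x]$, we obtain, for a constant $J^0_\varepsilon$ independent of the solution,

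$$\int_0^nDx\,dt=nJ_\varepsilon^0-\varepsilon^3\,\mathcal C+O(1),\qquad \mathcal C=\int_0^n\Big(q_\varepsilon+\frac{\Lambda v}\varepsilon\Big)dt. \tag{13}$$

Here $q_\varepsilon=L\,(H(x^*,c^*)-H)/\varepsilon^2-\Lambda(G-G_0)/\varepsilon$. We must minimize the *cost* $\mathcal C$.

On bounded sets of $\xi$, we have $q_\varepsilon=q+O(\varepsilon)$, together with two derivatives in $\xi$, where

$$q(t,\xi)=\frac{AL}\ell\big[(1+\Gamma)b^2-\Gamma y^2\big]+\text{a linear form in $\xi$ with $1$-periodic coefficients.}$$

On the whole rectangle,

$$q_\varepsilon=\frac L\ell\,\frac{\Phi^*-\Phi(x)}{\varepsilon^2}+O\big((1+|z|)(|y|+|z|)\big),\qquad \frac{\Phi^*-\Phi(x)}{\varepsilon^2}\ge\frac{y^2}C. \tag{14}$$

A *limit trajectory* $\tilde\xi=(Y,B)$ solves $\dot Y=G_0$ and $\dot B=L\alpha^*(Y-B)$, except that $Y$ drops by some $\tilde d_k\ge0$ at the dusk of day $k$.

Consider a periodic limit trajectory. Delete the nights and stretch each light phase to unit length. Then $\dot B=\kappa(Y-B)$, and $Y$ is the step function with values $Y(k)$ plus a fixed $1$-periodic function. Hence $\langle q\rangle$ is $A$ times the energy of this step function, plus an affine, shift-invariant function of the sequence $Y(k)$. The latter depends only on the mean of the sequence. Completing the square gives

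$$\langle q(\tilde\xi)\rangle=A\,\mathcal E(y)+\text{const},$$

where $y$ is the calendar with $y_k=Y(k)-Y_0$ and $Y_0$ is a fixed constant.

Let $\xi^\circ$ be the limit trajectory of the $N$-sawtooth that harvests on day $N-1$, and let $q^\circ$ be its mean cost. By Theorem 2, every $n$-periodic limit trajectory satisfies

$$\int_0^nq(\tilde\xi)\,dt-nq^\circ\ge\frac1C\sum_{k=0}^{n-1}\gamma_k. \tag{15}$$

**Lemma 7.** *Fix $C_0$. Suppose that a solution on $[0,n]$, $n\ge1$, satisfies $\mathcal C\le C_0n$ and $|\xi(0)|^3+|\xi(n)|^3\le C_0n$. Then there is a limit trajectory on $[0,n]$ with*

$$\int_0^nq(\tilde\xi)\le\mathcal C+o(1)n,\qquad \sum_{k=0}^n|\xi(k)-\tilde\xi(k)|\le o(1)n,\qquad \sum_{k=0}^n|\tilde\xi(k)|^2\le Cn.$$

*For $k=0$ and $k=n$, we also have $|Y(k)|^3\le4|y(k)|^3+o(1)n$ and $|B(k)|^3\le Cn$. All these bounds are uniform in $n$.*

*Proof. Step 1: moments.* Let $d_k=\int_k^{k+1}v$ and $X=n+\int_0^ny^2$. From (11),

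$$\int_0^ny^2v=\int_0^ny^2G-[y^3/3]_0^n\le CX.$$

On day $k$ we have $y(t)=y(k)-\int_k^tv+O(1)$, so $\int_k^{k+1}y^2v\ge d_k^3/24-Cd_k$. Thus $\sum d_k^3\le CX$. The equation for $z$ contracts by a fixed factor each day, so also $\sum_k\max_{[k,k+1]}|z|^3\le CX$.

We have $\int y^2\le C\int Ly^2+C\sum(1+d_k^2)$. By (14) and Hölder's inequality,

$$\mathcal C\ge X/C-CX^{5/6}n^{1/6}+\varepsilon^{-1}\textstyle\int\Lambda v.$$

Therefore $X\le Cn$ and $\int\Lambda v\le C\varepsilon n$. It follows that $\sum y(k)^2\le Cn$, and that $g_k=\int_k^{k+1}|G-G_0|$ satisfies $\sum g_k\le C\varepsilon n$.

*Step 2: construction.* Let $R=\varepsilon^{-1/4}$, and let $\hat y_k$ be $y(k)$ truncated to $[-R,R]$. Put

$$Y(k)=\min_{0\le j\le k}(\hat y_j+k-j),\qquad B(0)=b(0).$$

This defines a limit trajectory, with $0\le\tilde d_k\le d_k+C$.

We have $\hat y_{k+1}-\hat y_k\le1+g_k$, and a minimizing $j$ satisfies $k-j\le2R$. Hence $h_k=\hat y_k-Y(k)$ satisfies

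$$0\le h_k\le\min\Big(2R,\sum_{k-2R\le i<k}g_i\Big),\qquad \sum(h_k+h_k^3)\le CR^3\varepsilon n=o(1)n.$$

Also $\sum|y(k)-\hat y_k|\le Cn/R$. Integrating from both ends of day $k$ toward its dusk gives

$$\int_k^{k+1}|y-Y|\le|y(k)-Y(k)|+|y(k+1)-Y(k+1)|+g_k+C\int_k^{k+1}\Lambda v .$$

So $\int_0^n|y-Y|=o(1)n$. By (11), $\sum_k\max_{[k,k+1]}|b-B|=o(1)n$. As in Step 1, $Z=B-Y$ satisfies $\sum_k\max_{[k,k+1]}|Z|^3\le Cn$. This proves all the bounds except the one on the cost.

*Step 3: the cost.* Use the probability measure $dt/n$ on $[0,n]$. The function $\xi$ is bounded in $L^2$, and $\xi-\tilde\xi\to0$ in $L^1$. Hence $q_\varepsilon(\xi)-q(\tilde\xi)\to0$ in measure.

By (H2) and $\varepsilon R^3\to0$, we have $(\Phi^*-\Phi(x))/\varepsilon^2\ge A\min(y^2,R^2)-o(1)$. During the light phase of day $k$, we have $|Y|\le\min(|y|,R)+d_k+h_k+C$. The functions $y,Y$ are bounded in $L^2$, and $z,Z,d_k,h_k$ are bounded in $L^3$.

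By (14) and its analogue for $q$, the negative part of $q_\varepsilon(\xi)-q(\tilde\xi)$ is therefore bounded in $L^{6/5}$. As it tends to zero in measure, its mean tends to zero. Finally, $\int q_\varepsilon\le\mathcal C$. ∎

#### 3.2.2 Maximum principle

**The candidate.** We first build an $N$-periodic solution of mean cost $q^\circ+o(1)$. Start with the first coordinate of $\xi^\circ(0)$, and keep the reactor closed until the last dusk. Then dilute at rate $D_{\max}$ for the time, of order $\varepsilon/D_{\max}$, that makes $x(N)=x(0)$. The map $b(0)\mapsto b(N)$ is continuous and locally within $O(\varepsilon)$ of an affine contraction. It thus has a fixed point near that of the limit. The term $\Lambda v/\varepsilon$ contributes $O(1/D_{\max})$ to the cost.

Let $(\bar\xi,\bar D)$ attain $J_N$, and let $\bar q\le q^\circ+o(1)$ be its mean cost. Lemma 7, applied over many periods, shows that $\bar\xi$ is bounded at dawns, and hence everywhere by (11). Now apply the lemma over one period. Any limit of the resulting trajectories is $N$-periodic with mean cost at most $q^\circ$. By (15) and (R), it is a translate of $\xi^\circ$. After a translation,

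$$\bar q\to q^\circ,\qquad \bar\xi\to\xi^\circ\ \text{ at dawns and in }L^1(0,N). \tag{16}$$

The same argument with period $1$ shows that the best daily cost tends to $q^\circ+A(E(1)-E(N))$. By (13), statement 4 of Theorem 1 will follow from statement 2.

**The switching function.** Pontryagin's principle for the periodic problem gives $\lambda_0\ge0$ and $N$-periodic functions $\lambda,\mu$, not all zero, with the following properties. If $\mathcal H=\lambda_0q_\varepsilon+\lambda G+\mu f_\varepsilon$ and $\sigma=\lambda_0\Lambda/\varepsilon-\lambda$, then

$$\dot\lambda=-\mathcal H_y-\sigma\bar D,\qquad \dot\mu=-\mathcal H_b,\qquad \bar D=0\ \text{ if }\sigma>0,\qquad \bar D=D_{\max}\ \text{ if }\sigma<0 .$$

The equation for $\mu$ and periodicity give $\|\mu\|_\infty\le C(\lambda_0+\varepsilon\|\lambda\|_\infty)$. Where $\bar D>0$, we have $|\sigma|\le\lambda$. Since $\int_0^N\bar D=O(\varepsilon)$, the oscillation of $\lambda$ is also at most $C(\lambda_0+\varepsilon\|\lambda\|_\infty)$.

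The function $\lambda$ is nonnegative somewhere, because $\bar D\not\equiv0$. The set $\{\sigma<0\}$ has measure $O(\varepsilon/D_{\max})$, so $\lambda\le C\lambda_0$ at some point near a dusk. Thus $\|\lambda\|_\infty+\|\mu\|_\infty\le C\lambda_0$, and we may take $\lambda_0=1$.

Now $\dot\sigma=\dot\Lambda/\varepsilon+O(1)+\sigma\bar D$. Hence $\sigma\exp(-\int_0^t\bar D)$ decreases in the light and increases in the dark, at a rate of at least $1/(C\varepsilon)$. By (16), there is a harvest on day $N-1$. On that day, $\{\sigma<0\}$ is therefore an interval $(t_-,t_+)$ of length $O(\varepsilon/D_{\max})$ containing the dusk $t_*$, and

$$|\sigma|\ge\frac{|t-t_-|}{C\varepsilon}\ \text{ on }[N-1,t_*],\qquad |\sigma|\ge\frac{|t-t_+|}{C\varepsilon}\ \text{ on }[t_*,N]. \tag{17}$$

For $N\ge2$, we claim that

$$\sigma\ge1/C\quad\text{on }[0,N-1]. \tag{18}$$

It suffices to check this at the dusks, where $\sigma=-\lambda$. Along subsequences, $(\lambda,\mu)$ converges uniformly to a periodic solution $(\lambda^\circ,\mu^\circ)$ of the limit adjoint equations along $\xi^\circ$. Since $\lambda(t_-)=O(1/D_{\max})$, we have $\lambda^\circ(t_*)=0$.

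In $\xi^\circ$, move an amount $s$ of harvest from day $N-1$ to day $j<N-1$, keeping $Y(0)$ fixed and $B$ periodic. By the adjoint equations, the cost changes by $-s\lambda^\circ(j+\ell)+O(s^2)$. By (15), it increases by at least $s(N-s)/C$. Letting $s\downarrow0$ proves (18).

This establishes statement 1 of Theorem 1.

**A local dissipation inequality.** For another solution, put

$$\Delta\xi=(\Delta y,\Delta b)=\xi-\bar\xi,\qquad w=\frac{x(D-\bar D)}\varepsilon,\qquad I=\int_0^N|\sigma w|\,dt,$$

$$W=\lambda\,\Delta y+\mu\,\Delta b+\frac A\kappa\min(\Gamma,0)\,\Delta b^2 .$$

**Lemma 8.** *There is $\delta\in(0,\frac12)$ such that, for small $\varepsilon+1/D_{\max}$, every solution with $|\Delta\xi(k)|\le\delta$ for $k=0,\dots,N$ satisfies on $[0,N]$*

$$\mathcal C-N\bar q+[W]_0^N\ge\frac1C\big(|\Delta\xi(0)|^2+I\big)-C\varepsilon|\Delta\xi(N)|^2 .$$

*Proof.* The hypothesis bounds $\xi$ and $\int|w|$. We have $v-\bar v=w+\bar D\Delta y$ and $\sigma w=|\sigma w|$. The adjoint equations cancel the first order terms in the expansion of $\mathcal H$, which leaves

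$$\mathcal C-N\bar q+[\lambda\Delta y+\mu\Delta b]_0^N=I+\int_0^N\Big(\frac{AL}\ell\big[(1+\Gamma)\Delta b^2-\Gamma\Delta y^2\big]+O(\varepsilon|\Delta\xi|^2)\Big)dt. \tag{19}$$

Let $m(t)=\int_0^t|w|$ for $t<t_*$, and $m(t)=\int_t^N|w|$ for $t>t_*$. We claim that

$$\|m\|_2^2\le C(\delta+\varepsilon)I. \tag{20}$$

The mass of $|w|$ on $[0,N-1]$ is at most $C(\delta+\varepsilon)$, by the equation for $y$. It is also at most $CI$, by (18). So its square obeys (20).

For the last day, put $m_1(t)=\int_{N-1}^t|w|$. By (17),

$$\int_{N-1}^{t_-}m_1^2\le C\int_{N-1}^{t_-}(t_--t)|w|\le C\varepsilon I.$$

Since $|w|\le CD_{\max}/\varepsilon$, we also have

$$m_1(t_*)^2\le4\|w\|_\infty\int_{N-1}^{t_*}|t-t_-||w|\le CD_{\max}I.$$

As $t_*-t_-=O(\varepsilon/D_{\max})$, this gives $\int_{t_-}^{t_*}m_1^2\le C\varepsilon I$. The interval $[t_*,N]$ is treated in the same way, and (20) follows.

Integrate $\frac d{dt}\Delta y=-w-\bar D\Delta y+O(\varepsilon|\Delta\xi|)$ forward from $0$ and backward from $N$. Then use $\frac d{dt}\Delta b=L\alpha^*(\Delta y-\Delta b)+O(\varepsilon|\Delta\xi|)$. We find that $\Delta y$ equals $\Delta y(0)$ before $t_*$ and $\Delta y(N)$ after $t_*$, and that $\Delta b$ solves the linear equation with this input. The errors, in $L^2$ for $\Delta y$ and uniformly for $\Delta b$, are at most

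$$C\|m\|_2+C\varepsilon\big(|\Delta\xi(0)|+|\Delta\xi(N)|\big).$$

All the light phases precede $t_*$. Without the errors, the quadratic terms in (19) and in $[W]_0^N$ thus add up to $A$ times

$$\int_0^N\big[(1+\Gamma)b^2-\Gamma y^2\big]ds+\frac{\min(\Gamma,0)}\kappa[b^2]_0^N,\qquad y\equiv\Delta y(0),\quad b'=\kappa(y-b),\quad b(0)=\Delta b(0).$$

This form is positive definite in $\Delta\xi(0)$. For $\Gamma\ge0$, this follows from (8) and $E(2N)>E(N)$. For $\Gamma<0$, the form equals $\int_0^N[b^2+|\Gamma|(y-b)^2]$. Young's inequality and (20) absorb the errors when $\delta$ and $\varepsilon$ are small. ∎

#### 3.2.3 Global optimality

Given $\eta\in(0,1)$, call the dawn $k$ *marked* if $|\xi(k)-\xi^\circ(0)|<\eta$.

**Lemma 9.** *For each $\eta$ there is $\theta>0$ with the following property. If $\varepsilon<\theta$, if no dawn in $(0,n)$ is marked, and if $1+|\xi(0)|^3+|\xi(n)|^3\le\theta n$, then $\mathcal C\ge n(q^\circ+\theta)$.*

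*Proof.* Suppose that this fails along a sequence with $\theta\to0$. Then $\varepsilon\to0$ and $n\to\infty$. Take $\tilde\xi$ from Lemma 7.

Append $O(1+|Y(0)|+|Y(n)|)$ days that return $Y$ to $Y(0)$. They cost $O\big((1+|Y(0)|+|Y(n)|)^3+B(n)^2\big)=o(n)$. Then replace $B$ by the periodic solution of its equation. The correction decays exponentially from a size $O(n^{1/3})$, so it changes the cost by $O(n^{5/6})$. By (15), $\sum\gamma_k=o(n)$.

Fix a large integer $m$. By Markov's inequality, we can choose windows of $m$ days inside $(0,n)$ on which $\sum\gamma_k\to0$ and $\sum|\xi(k)-\tilde\xi(k)|\to0$. We can also require that, at the start of the window, $|\tilde\xi|$ is bounded independently of $m$.

By (R), a subsequence of $Y$ converges on the window to the first coordinate of a translate of $\xi^\circ$. The difference of the second coordinates then decays exponentially along the window. If $m$ is large enough, the window contains a marked dawn, a contradiction. ∎

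*End of the proof of Theorem 1.* Fix $\delta$ from Lemma 8. There is $\zeta>0$ such that an $n$-periodic limit trajectory of cost less than $nq^\circ+\zeta$ stays within $\delta/2$ of a single translate of $\xi^\circ$ at all dawns. Indeed, (15) makes every $\gamma_k$ small, and (R) applies on every window. Distinct translates differ by at least $1$ at every dawn, so overlapping windows select the same translate. Finally, $B$ is a weighted average of past values of $Y$.

In the limit system, any state within $2\eta$ of $\xi^\circ(0)$ can be joined to $\xi^\circ(0)$, in either direction, in $2N$ days and at a cost $2Nq^\circ+O(\eta)$, provided that $\eta$ is small. To see this, change the two harvests of $\xi^\circ$ by $s_1$ and $s_2$. The final state moves by $-(s_1+s_2,\,(1-e^{-\kappa N})s_1)$, and this map is invertible. We fix $\eta$ small compared with $\zeta$.

An *excursion* is the interval between two consecutive marked dawns, translated to $[0,n]$. Call it *regular* if $N$ divides $n$ and $|\xi(k)-\bar\xi(k)|\le\delta$ for $0\le k\le n$. We claim that, for small $\varepsilon+1/D_{\max}$,

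$$\text{every excursion is regular or has }\ \mathcal C-n\bar q\ge\zeta/2. \tag{21}$$

For $n$ larger than some $n_0(\eta)$, the second alternative follows from Lemma 9 and (16).

Suppose that $n\le n_0$ and $\mathcal C-n\bar q<\zeta/2$. Take $\tilde\xi$ from Lemma 7, whose errors are now $o(1)$, and join both of its ends to $\xi^\circ(0)$. This gives a periodic limit trajectory with excess cost at most $\zeta/2+O(\eta)+o(1)<\zeta$. It passes through $\xi^\circ(0)$ at times $-2N$ and $n+2N$. So it stays within $\delta/2$ of $\xi^\circ$ itself, and $N$ divides $n$. By (16), the excursion is regular. This proves (21).

Now consider any solution on $[0,n]$. Group consecutive regular excursions into maximal runs, and sum Lemma 8 over the $N$-day cycles of each run. The terms $W$ telescope, and the terms $C\varepsilon|\Delta\xi|^2$ at interior dawns are absorbed. The boundary terms of a run are $O(\eta)$, hence at most $\zeta/4$. The number of runs exceeds the number $n_{\rm irr}$ of irregular excursions by at most one.

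There remain the pieces before the first marked dawn and after the last one, or the whole interval if no dawn is marked. Since $|\xi|\le C/\varepsilon$, Lemma 9 shows that each such piece costs at least $\bar q$ times its length, minus a constant $C_\varepsilon$. Altogether,

$$\mathcal C-n\bar q\ge\frac\zeta4\,n_{\rm irr}+\frac1C\sum_{\text{cycles of the runs}}\big(|\Delta\xi(0)|^2+I\big)-C_\varepsilon .$$

With (13), this proves statement 2, and hence statement 4.

For an optimal periodic solution, the left side is bounded as $n\to\infty$. By Lemma 9, the solution has marked dawns. It then has no irregular excursion, and $\Delta\xi(0)=0$ and $I=0$ in every cycle. By (17) and (18), it is a translate of $(\bar\xi,\bar D)$. This proves statement 3. ∎

## 4 Bifurcation analysis

In the regime of Theorem 1, the curves (5) give the bifurcation diagram in the $(\kappa,\Gamma)$ plane. The first one is

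$$\Gamma_1=\frac\kappa2\coth\frac\kappa2-1 .$$

Daily operation is optimal below it, in particular when $\Gamma\le0$. Across each curve, the optimal period increases by one day.

Each $\Gamma_N$ is continuous in $\kappa$, tends to $0$ as $\kappa\to0$, and tends to infinity with $\kappa$. So, for any fixed $\Gamma>0$, every period occurs on a nonempty open set of values of $\kappa$.

Consider example (3) with $0<r<\ell$. Hypothesis (H1) holds with $c_-=c_0/2$, $c_+=c_0+c_1+1$ and $x_{\max}=c_+/r$. Along the curve $c=c_e(x)$, we have $c=c_0+c_1j$, and $x=c(1-j)/j$ is a decreasing function of $j$. Moreover,

$$\Phi=(c_0+c_1j)(1-j)(\ell-r/j)$$

has a negative second derivative in $j$ and an interior maximizer $j^*$. Thus (H2) holds.

Put $\psi=c_1(1-j)^2/(c_0+c_1j^2)$. At $j^*$, differentiation gives

$$P_x+pf_x=j^2(1-\psi)=\frac r\ell,\qquad P_{xx}+pf_{xx}=\frac{2j^3}c(2\psi-1)=\frac{2j^3}c\Big(1-\frac{2r}{\ell j^2}\Big).$$

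Hence $\Gamma>0$ exactly when $2r<\ell(j^*)^2$. This holds for small $r$ if $c_1>c_0$, because then $j^*\to(c_1-c_0)/(2c_1)$ as $r\to0$. The parameter $\beta$ does not affect $\Gamma$, and $\kappa$ is proportional to it.

**Corollary 10.** *In model (3), suppose that $r<\ell$ and $2r<\ell(j^*)^2$. For every $N\ge1$, there is a nonempty open set of values of $\beta$ such that, for each of them and for small $\varepsilon+1/D_{\max}$, the optimal periodic operation has minimal period $N$ days.*

For instance, $c_0=1$, $c_1=4$ and $r=4\ell/205$ give $j^*=2/5$ and $\Gamma\approx0.454$. The values $\kappa=3,\ 2,\ 1.25,\ 1$ give periods of $1,\ 2,\ 3,\ 4$ days.

In Theorem 1, the relative gain over daily operation is only $O(\varepsilon^2)$. It can stay bounded away from zero when acclimation is as slow as growth.

**Proposition 11.** *Assume (H1) and (H2), replace $f$ by $\varepsilon f$ in (1), and fix $D_{\max}>0$.*

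1. *If $\Gamma>0$, there is $\varrho>1$ such that $\liminf_{\varepsilon\to0}J_\infty/J_m\ge\varrho$ for every fixed $m$.*
2. *For each $\varrho<4$, this inequality holds for suitable parameters in (3).*

*Proof.* Along an $m$-periodic solution, $x$ and $c$ vary by $O(\varepsilon)$, and $c-c_e(x)$ vanishes at some time. Hence $J_m\le\varepsilon(\Phi^*+O(\varepsilon))$.

For a lower bound on $J_\infty$, keep the reactor closed until $x$ reaches $x_+$, dilute at rate $D_{\max}$ down to $x_-$, and repeat. By first order averaging, in the time $\varepsilon t$ each cycle converges to an arc of

$$x'=\ell P-rx,\qquad c'=\ell f,$$

followed by an instantaneous return to $x_-$. If the limit return map sends a compact interval of values of $c$ into its interior, so does the true return map for small $\varepsilon$.

For statement 1, take $x_\pm=x^*\pm s$. The return map is $c-c^*\mapsto(1-2\kappa s/\Phi^*)(c-c^*)+O(s^3)$ when $c-c^*=O(s^2)$. It therefore has such an interval, of radius $O(s^2)$. As in (12), the long term means of $G$ and $LH$ differ by $O(\varepsilon)$. Along the limit arcs, the mean of $\ell H$ is

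$$\Phi^*+\tfrac16\Gamma|\Phi''(x^*)|s^2+O(s^3),$$

which exceeds $\Phi^*$ for small $s$.

For statement 2, take $c_1=1$, $c_0=\beta=a$, $x_-=e^{-1/a}$ and $x_+=a^{-2}$, with $a$ small. First let $r=0$, so that $dc/d\ln x=a(a+j-c)$. Start with $c\in[1-\sqrt a,\,1+a]$.

While $x\le a$, we have $j\ge1-2a$, so $d(1-c)/d\ln x\le a\,(a-(1-c))$. At $x=a$, this gives $1-c\le a+(e^{-1}+o(1))\sqrt a$ as $a\to0$. On the rest of the arc, $c$ decreases by at most $3a\ln(1/a)$. So the interval is mapped into its interior, and $c=1+o(1)$ throughout.

The arc lasts $\ell^{-1}\int(1/x+1/c)\,dx=(1+o(1))/(\ell a^2)$ and yields $(1+o(1))/a^2$. Its productivity is thus $\ell(1+o(1))$, and this persists for sufficiently small $r>0$. On the other hand, $\Phi^*\le\ell\max_j(a+j)(1-j)=\ell(1+a)^2/4$. ∎

## 5 Conclusions

Once pigment is allowed to acclimate, the period of the light need not be the period of the best operation. For slow growth and large maximal dilution, respiration fixes the hour of the harvest, which is dusk. The delay of acclimation fixes the number of days between harvests, through (5). Away from the thresholds, this repeated batch is optimal among all admissible controls.

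We have not determined the exact optimum for fast growth, for smoothly varying daylight, or at the thresholds when $\varepsilon>0$. When acclimation is as slow as growth, Proposition 11 gives only a lower bound on the gain. It shows nonetheless that imposing a 24-hour period can forfeit nearly three quarters of the attainable production.

## References

[1] F. Grognard, A. R. Akhmetzhanov, P. Masci, O. Bernard, *Optimization of a photobioreactor biomass production using natural light*, INRIA Research Report 7378 (2010), arXiv:1009.2137.

[2] F. Grognard, A. R. Akhmetzhanov, O. Bernard, *Periodic optimal control for biomass productivity maximization in a photobioreactor using natural light*, INRIA Research Report 7929 (2012), arXiv:1204.2906.

[3] R. Muñoz-Tamayo, F. Mairet, O. Bernard, Optimizing microalgal production in raceway systems, *Biotechnol. Prog.* 29 (2013).

[4] T. Bayen, F. Mairet, P. Martinon, M. Sebbah, Analysis of a periodic optimal control problem connected to microalgae anaerobic digestion, *Optimal Control Appl. Methods* 36 (2015).

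[5] O. Bernard, Hurdles and challenges for modelling and control of microalgae for CO₂ mitigation and biofuel production, *J. Process Control* 21 (2011).

[6] A. Nikolaou, P. Hartmann, A. Sciandra, B. Chachuat, O. Bernard, Dynamic coupling of photoacclimation and photoinhibition in a model of microalgae growth, *J. Theoret. Biol.* 390 (2016).

[7] O. Bernard, L.-D. Lu, *Optimal optical conditions for microalgal production in photobioreactors*, arXiv:2108.10009.

[8] F. Mairet, T. Bayen, The promise of dawn: microalgae photoacclimation as an optimal control problem of resource allocation, *J. Theoret. Biol.* 515 (2021), 110597.

[9] S. Bittanti, G. Fronza, G. Guardabassi, Periodic control: a frequency domain approach, *IEEE Trans. Automat. Control* 18 (1973).

[10] S. Müller, Singular perturbations as a selection criterion for periodic minimizing sequences, *Calc. Var. Partial Differential Equations* 1 (1993).

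[11] A. Giuliani, J. L. Lebowitz, E. H. Lieb, Periodic minimizers in 1D local mean field theory, *Comm. Math. Phys.* 286 (2009).

[12] H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, *J. Amer. Math. Soc.* 20 (2007).

[13] M. A. Müller, L. Grüne, Economic model predictive control without terminal constraints for optimal periodic behavior, *Automatica* 70 (2016).

[14] L. De Luca, G. Pini, M. Ponsiglione, F. Santilli, *Periodic ground states for a one-parameter family of nonlocal energies on the real line*, arXiv:2607.29663.
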